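# Carryover Is a Real Switching Cost: Minimax Regret of Online Inventory Optimization with Exp-Concave Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Online inventory optimization (OIO) with sell-out period $L$ reduces to online convex optimization with a switching cost of order $L$. We ask whether the decision maker actually pays this cost, or whether carryover merely delays its decisions by $L$ rounds. Convex losses cannot tell the two apart, but exp-concave losses can. With one item, the static regret is $\mathcal O(L\log T)$, as under a delay. With two or more items and $L\ge2$, the minimax dynamic regret is $\Theta(L^{2/3}(1+P_T)^{2/3}T^{1/3})$, where $P_T$ is the path length of the comparator. The bounds match up to universal constants and do not depend on the number of items. In particular, a second item raises the static regret from logarithmic to polynomial. The lower bound comes from a converse to the reduction: items that sell at different times can make the decision maker pay for every movement of its stock level.

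## 1 Introduction

In OIO (Hihat et al., 2023), a decision maker repeatedly sets the stock levels of $N$ items that share a warehouse. Stock can be raised at will, but only demand can lower it. Anonymous (2026) measures this restriction by the *sell-out period* $L$, within which the demand for each item reaches the warehouse capacity. That paper reduces OIO to smoothed online convex optimization (SOCO) with a switching cost of order $L$. It obtains dynamic regret $\tilde{\mathcal O}(\sqrt{L(1+P_T)T})$ and a static lower bound of $\Omega(\sqrt{LT})$.

These bounds leave open whether the switching cost is real. The rate $\sqrt{LT}$ is also that of a learner who moves for free but reacts $L$ rounds late. Indeed, the known hard instance empties the whole warehouse every $L$ rounds, and any move is free at those times.

The distinction matters for exp-concave losses, such as the squared error of a linear function of the stock. Under a delay, their regret is $\mathcal O(NL\log T)$, by interleaving copies of Online Newton Step (Weinberger & Ordentlich, 2002; Hazan et al., 2007). Under a switching cost, it is of order $T^{1/3}$ (Simchowitz, 2020). We therefore ask: *does carryover behave like a delay or like a switching cost?*

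Consider two items that never sell in the same round, with a loss that charges for the mismatch $|y^1-y^2|$ between their stocks. Every balanced stock level is free of this charge. However, to go from one balanced level to a lower one, the decision maker must lower one item first. Smaller steps do not help, because the total mismatch remains proportional to the distance travelled. This is a switching cost. Moreover, the mismatch term adds no curvature along the balanced direction, so exp-concavity cannot compensate for it.

**Table 1.** Regret bounds for OIO, treating the capacity, gradient bound and curvature as constants. Here $\mu$ is the probability of a common demand for all items.

| Reference | Loss | Regret | Upper bound | Lower bound |
|---|---|---|---|---|
| Anonymous (2026) | convex | dynamic | $\tilde{\mathcal O}(N^{1/4}\sqrt{L(1+P_T)T})$ | $\Omega(\sqrt{LT})$ |
| Pineci & Xu (2026) | convex | dynamic | $\tilde{\mathcal O}(\sqrt{(1+P_T)T/\mu})$ | $\Omega(\sqrt{T/\mu})$ |
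| Pineci & Xu (2026) | strongly convex | static | $\mathrm{polylog}(T)/\mu$ | |
| **This work** | exp-concave, $N\ge2$ | dynamic | $\mathcal O(L^{2/3}(1+P_T)^{2/3}T^{1/3})$ | matching |
| **This work** | convex, $N\ge2$ | dynamic | $\mathcal O(\sqrt{L(1+P_T)T})$ | matching |
| **This work** | sum of per-item exp-concave losses | static | $\mathcal O(NL\log T)$ | |

### 1.1 Contributions

Let $D$ be the capacity and $G$ the gradient bound.

**Theorem 1 (Informal).** *For all $N\ge2$ and $L\ge2$, the minimax dynamic regret of OIO with $\alpha$-exp-concave losses is, up to universal constants,*

$$\min\Big\{\big(GL(D+P_T)\big)^{2/3}(T/\alpha)^{1/3},\ \ G\sqrt{LD(D+P_T)T}\Big\}.$$

*Without knowing $L$, $P_T$ or $\alpha$, this bound is attainable with $D+P_T$ replaced by $D\log\log T+P_T$.*

The lower bound holds even when all demands are known and the losses are announced $\lfloor L/2\rfloor$ rounds ahead. Polynomial static regret requires both a loss that couples the items and demand that is staggered across them. Removing either one restores logarithmic regret (Section 4.4).

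For the upper bound, we use a reduction to SOCO that loses no factor of $N$. We combine it with a base learner whose movement is controlled by the same variance that exp-concavity subtracts from its loss.

## 2 Related Works

**Inventory management.** Learning a target level and implementing a nearby feasible level goes back to Huh & Rusmevichientong (2009) and Shi et al. (2016). Anonymous (2026) bounds the implementation error by an $\ell_1$ switching cost, and our Lemma 2 is a coordinatewise counterpart of that bound. Pineci & Xu (2026) treat general convex capacity sets and strongly convex losses. Like Hihat et al. (2023), they assume that all items receive demand simultaneously with positive probability. This excludes the staggered demand studied here, which the itemwise sell-out period permits. We know of no earlier bounds for OIO that exploit exp-concavity.

**Online convex optimization.** Without switching costs, Baby & Wang (2021) established the dynamic rate $T^{1/3}P_T^{2/3}$ for exp-concave losses. Zhang et al. (2025) improved its dimension dependence, and Li et al. (2026) determined that dependence up to logarithms. Dynamic regret with switching costs and strongly convex losses is studied in arXiv:2612.24094.

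The closest lower bound is that of Simchowitz (2020), who showed that static regret plus movement is $\Omega(T^{1/3})$ for exp-concave losses. In his control problem, this obstructs only the reduction to movement costs, and the true regret is polylogarithmic. We show that in OIO it obstructs every algorithm. Our blocks of random signs are standard in that literature. The new step is Lemma 5.

Our base learner is a smoothed version of the functional Steiner point from convex function chasing (Sellke, 2020; see also Argue et al., 2020). It can also be read as an averaged perturbed leader (Kalai & Vempala, 2005; Abernethy et al., 2014). Its perturbation has the classical squared-cosine density of least Fisher information (Bickel, 1981). Our aggregation step adds switching costs to ideas from ML-Prod (Gaillard et al., 2014) and MetaGrad (van Erven & Koolen, 2016).

## 3 Problem Setting

We use the model of Anonymous (2026). Let

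$$\mathcal C=\Big\{y\in\mathbb R^N_{\ge0}:\sum_i y^i\le D\Big\},\qquad x_1=0 .$$

In round $t\in[T]$, the decision maker chooses $y_t\in\mathcal C$ with $y_t\ge x_t$. The environment then chooses a demand $d_t\in[0,D]^N$ and a convex loss $\ell_t$. It reveals the carryover $x_{t+1}=(y_t-d_t)^+$ and a subgradient $g_t\in\partial\ell_t(y_t)$ with $\|g_t\|\le G$. Unmarked norms are Euclidean. Inequalities, minima and the maximum $\vee$ act coordinatewise.

A loss $\ell$ is *$\alpha$-exp-concave* if $e^{-\alpha\ell}$ is concave on $\mathcal C$. The value $\alpha=0$ stands for plain convexity. We assume $0\le\alpha\le1/(GD)$. The upper bounds also cover larger values, since $\alpha$ can always be decreased.

### 3.1 Environmental Difficulty Indicators

**Definition 1 (Sell-out period).** The sell-out period is at most $L$ if every item has total demand at least $D$ in every $L$ consecutive rounds of $[T]$.

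**Definition 2 (Staggered demand).** A demand sequence is *$m$-staggered* if no $m$ consecutive rounds contain positive demand for both item 1 and item 2.

For example, demand is 1-staggered whenever at most one kind of item is requested per round.

### 3.2 Regret

For comparators $u_1,\dots,u_T\in\mathcal C$, put

$$R_T=\sum_{t=1}^T\big(\ell_t(y_t)-\ell_t(u_t)\big),\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|_1 .$$

Static regret is the case $P_T=0$. Our bounds are expressed through

$$B(Q)=\min\Big\{(GLQ)^{2/3}(T/\alpha)^{1/3},\ G\sqrt{LDQT}\Big\},$$

whose first entry is infinite when $\alpha=0$.

Let $\gamma_0=1/(4GD)$ and $\phi_\gamma(r)=r-\gamma r^2$. For $0<\gamma\le\gamma_0$, the function $\phi_\gamma$ is 2-Lipschitz on $[-2GD,2GD]$. This interval contains $\langle g_t,v-v'\rangle$ for all $v,v'\in\mathcal C$. Define the *offset regret*

$$R_T^\gamma=\sum_{t=1}^T\phi_\gamma(\langle g_t,y_t-u_t\rangle).$$

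Convexity gives $R_T\le R_T^\gamma+4\gamma G^2D^2T$. For $\alpha>0$, the following version of an inequality of Hazan et al. (2007) gives $R_T\le R_T^{\alpha/8}$.

**Lemma 1.** *If $\ell_t$ is $\alpha$-exp-concave with $\alpha>0$, then $\ell_t(y_t)-\ell_t(u)\le\phi_{\alpha/8}(\langle g_t,y_t-u\rangle)$ for all $u\in\mathcal C$.*

All proofs are in the appendix.

## 4 Proposed Algorithms

A base learner proposes targets $z_t\in\mathcal C$, and an ordering rule converts them into feasible levels. We write $\Delta z_t=z_{t+1}-z_t$. The algorithms are deterministic, and their guarantees hold against adaptive environments.

### 4.1 Property of the Ordering Rule

Let $z_{[a,t]}=\min_{a\le s\le t}z_s$. We order up to the minimum of the recent targets, using the shortest window that fits in the warehouse:

$$a_t=\max\{a\in[t]:\ x_t\vee z_{[a,t]}\in\mathcal C\},\qquad y_t=x_t\vee z_{[a_t,t]}. \tag{1}$$

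This rule does not use $L$.

**Lemma 2.** *For every sequence of targets, rule (1) is well defined and satisfies, for all $i$ and $t$,*

$$|y_t^i-z_t^i|\le\sum_{s=\max(1,t-L+1)}^{t-1}|\Delta z_s^i| .$$

By the triangle inequality, the same bound holds between the vectors in any diagonally weighted Euclidean norm. Since $\phi_\gamma$ is 2-Lipschitz,

$$R_T^\gamma\le\sum_{t=1}^T\Big(\phi_\gamma(\langle g_t,z_t-u_t\rangle)+2G(L-1)\|\Delta z_t\|\Big). \tag{2}$$

### 4.2 Algorithm for the Base Learner

The base learner receives losses of the form

$$q_t(v)=\langle g_t,v-c_t\rangle+\gamma\langle g_t,v-c_t\rangle^2, \tag{3}$$

where $0<\gamma\le\gamma_0$ and the centers $c_t\in\mathcal C$ are arbitrary.

**Algorithm 1** (parameter $\kappa>0$). Let $\theta\in[-\kappa,\kappa]^N$ have independent coordinates with density $\kappa^{-1}\cos^2(\pi\theta^i/2\kappa)$. Define $\Phi_0(\theta)=\min_{v\in\mathcal C}\langle\theta,v\rangle$ and

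$$\Phi_t(\theta)=\min_{v_1,\dots,v_t\in\mathcal C}\Big\{\sum_{s=1}^tq_s(v_s)+\kappa\sum_{s=2}^{t}\|v_s-v_{s-1}\|_1+\langle\theta,v_t\rangle\Big\}. \tag{4}$$

In round $t$, output $z_t=\mathbb E\,\nabla\Phi_{t-1}(\theta)$.

The output is the average endpoint of the best perturbed path, so it lies in $\mathcal C$.

**Lemma 3.** *For every $\lambda\ge0$ and every comparator sequence, Algorithm 1 ensures*

$$\sum_{t=1}^T\big(q_t(z_t)-q_t(u_t)+\lambda\|\Delta z_t\|\big)\le\kappa(D+P_T)+\frac{\pi^2(2G+\lambda)^2T}{\gamma\kappa^2}.$$

The proof tracks the standard deviation $\nu$ of $\langle g_t,v\rangle$, where $v$ is the random endpoint. The average endpoint moves at speed at most $2\pi\nu/\kappa$, whereas averaging lowers the loss by $\gamma\nu^2$. Their net cost is $\mathcal O(\kappa^{-2})$ whatever the value of $\nu$.

**Theorem 2.** *Given $L$, $\alpha$ and $P$, Algorithm 1 with $c_t=z_t$, suitable $\gamma$ and $\kappa$, and rule (1) ensures*

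$$R_T\le13\,B(D+P)\qquad\text{whenever }P_T\le P .$$

### 4.3 Aggregation and Doubling for Unknown Parameters

**Algorithm 2** (parameter $\lambda\ge G$). Let $K=\lceil\log_2T\rceil$. For each of the $J=(K+1)(K+2)/2$ integer pairs $j=(k,l)$ with $0\le l\le k\le K$, set

$$\kappa_j=128\lambda2^k,\qquad\gamma_j=\gamma_02^{-l},\qquad\eta_j=\frac1{\kappa_jD},\qquad w_1^j=\frac1J .$$

Expert $j$ is a copy of Algorithm 1 with parameter $\kappa_j$ and outputs $z_t^j$. In round $t$:

1. Output $z_t=\sum_jp_t^jz_t^j$, where $p_t$ is the probability vector proportional to $(\eta_jw_t^j)_j$.
2. Give expert $j$ the loss $q_t^j$ defined by (3) with $\gamma=\gamma_j$ and $c_t=z_t$.
3. Compute $r_t^j=\langle g_t,z_t^j-z_t\rangle$ and
$$e_t^j=\frac{\gamma_j}4(r_t^j)^2+4\lambda\|\Delta z_t^j\|+\frac{256\lambda^2}{\gamma_j\kappa_j^2},\qquad\bar e_t=\sum_jp_t^je_t^j .$$
4. Set $w_{t+1}^j=w_t^j(1+\xi_t^j)$, where $\xi_t^j=\eta_j(\bar e_t-e_t^j-r_t^j)$.

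Write $\tilde Q=P_T+D(1+\ln J)=P_T+\mathcal O(D\log\log T)$.

**Lemma 4.** *Simultaneously for all $\gamma\in(0,\gamma_0]$, all $T'\le T$ and all comparators, Algorithm 2 ensures*

$$\sum_{t=1}^{T'}\big(\phi_\gamma(\langle g_t,z_t-u_t\rangle)+\lambda\|\Delta z_t\|\big)\le260\Big(\lambda\tilde Q+(\lambda\tilde Q)^{2/3}(T/\gamma)^{1/3}\Big).$$

As in Anonymous (2026), we handle an unknown $L$ by doubling.

**Algorithm 3.** Start with $\hat L=1$. Run Algorithm 2 with $\lambda=2G\hat L$, and order by rule (1). At the end of round $t$, test whether

$$\|y_t-z_t\|>\sum_{s=\max(1,t-\hat L+1)}^{t-1}\|\Delta z_s\|. \tag{5}$$

If so, double $\hat L$ and restart Algorithm 2 in round $t+1$. Rule (1) is never restarted.

**Theorem 3.** *Algorithm 3 uses none of $L$, $P_T$ and $\alpha$. It ensures $R_T\le C\,B(\tilde Q)$ for every comparator sequence, where $C$ is a universal constant.*

### 4.4 Cases with Logarithmic Regret

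**Theorem 4.** *Suppose $\ell_t(y)=\sum_i\ell_t^i(y^i)$, where each $\ell_t^i$ is $\alpha$-exp-concave on $[0,D]$ with $\alpha>0$, and $g_t^i\in\partial\ell_t^i(y_t^i)$. Given $L$ and $\alpha$, a diagonal Online Newton Step with rule (1) has static regret at most*

$$\frac{24NL}{\alpha}\ln\Big(1+\frac TL\Big)+\frac{GDL}{16}.$$

This covers every exp-concave problem with one item. It also shows that sharing a warehouse does not by itself cause polynomial regret.

**Remark 1.** Coupled losses also allow logarithmic static regret if all items sell out together at least once every $L$ rounds. Hold the order-up-to level fixed between these times. A sum of at most $L$ losses is $(\alpha/L)$-exp-concave, so Online Newton Step on these sums has regret $\mathcal O(NL\alpha^{-1}\log T)$.

## 5 Lower Bound

Inequality (2) bounds the cost of carryover by movement. The next lemma goes in the opposite direction: it bounds movement by a quantity that a loss function can charge for. Put $s_t=y_t^1+y_t^2$ and $\delta_t=|y_t^1-y_t^2|$, with $s_t=0$ for $t\le0$.

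**Lemma 5.** *Under $m$-staggered demand, every feasible sequence of levels satisfies, for all $T'\le T$,*

$$\sum_{t=1}^{T'}|s_t-s_{t-m}|\le mD+4\sum_{t=1}^{T'}\delta_t .$$

**Theorem 5.** *Fix any $m$-staggered demand sequence and any $P\ge0$. Let $S=1+\lfloor P/D\rfloor$, and assume $T\ge1000mS$. Consider any randomized algorithm, even one that knows all demands and $\ell_1,\dots,\ell_{t+m}$ when choosing $y_t$. There are fixed $G$-Lipschitz, $\alpha$-exp-concave losses and comparators with $P_T\le P$ such that*

$$\mathbb E R_T\ge\frac1{1600}\min\Big\{(GDmS)^{2/3}(T/\alpha)^{1/3},\ GD\sqrt{mST}\Big\}.$$

Thus logarithmic regret is impossible on *every* demand sequence in which two items never sell in the same round.

**Corollary 1.** *Let $N\ge2$, $L\ge2$ and $T\ge500L(1+P/D)$. Over environments with sell-out period at most $L$ and $\alpha$-exp-concave losses, the minimax regret against comparators with $P_T\le P$ lies between $10^{-4}B(D+P)$ and $13B(D+P)$.*

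**Remark 2.** Nonsmoothness is not essential. In the protocol of Section 3, the environment sees $y_t$ before choosing $\ell_t$. It can then replace $|y^1-y^2|$ in our construction by $\operatorname{sign}(y_t^1-y_t^2)(y^1-y^2)$, which changes no loss value used in the proof. For $\alpha>0$, each nonzero loss becomes the squared error of a linear function, up to an additive constant.

## 6 Conclusions and Limitations

The switching cost in the reduction from OIO to SOCO is real as soon as the loss couples two items that sell at different times. In the worst case, the resulting regret is the same for two items as for any larger number.

Three limitations remain. First, Algorithm 1 takes an exact expectation over solutions of convex programs whose size grows with $t$, and we have not addressed fast implementation. Second, we do not know whether the $\log\log T$ in Theorem 3 is necessary. Third, the lower bound does not cover $\alpha>1/(GD)$.

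## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

Let $r=\langle g_t,u-y_t\rangle$ and $h(\sigma)=\exp(-\alpha\ell_t(y_t+\sigma(u-y_t)))$. Concavity of $h$ and the subgradient inequality give, for $0<\sigma\le1$,

$$h(1)-h(0)\le\frac{h(\sigma)-h(0)}\sigma\le h(0)\,\frac{e^{-\alpha\sigma r}-1}\sigma .$$

Letting $\sigma\to0$ yields $0<h(1)/h(0)\le1-\alpha r$. Since $|r|\le2GD$, we have $-2\le\alpha r<1$.

On $[-2,1)$, the function $-\ln(1-x)-x-x^2/8$ is nonnegative. Indeed, it vanishes at zero, and its derivative $x(3+x)/(4(1-x))$ has the sign of $x$. Hence

$$\ell_t(u)-\ell_t(y_t)\ge-\alpha^{-1}\ln(1-\alpha r)\ge r+\alpha r^2/8 .\qquad\square$$

### A.2 Proof of Lemma 2

A nonnegative vector dominated by a point of $\mathcal C$ lies in $\mathcal C$. We have $a_1=1$. For $t\ge2$, both $x_t$ and $z_{[a_{t-1},t]}$ are at most $y_{t-1}$. Thus $a_{t-1}$ is admissible in (1), so $a_t$ exists and $a_t\ge a_{t-1}$.

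Fix $t$ and put $\tau=\max(1,t-L+1)$. With an empty maximum equal to zero, we claim that

$$x_t^i\le\max_{\tau\le s<t}z^i_{[a_s,s]}. \tag{6}$$

Suppose not, so that $x_t^i>0$. If $\tau\le s<t$ and $x_{s+1}^i\ge x_t^i$, then $y_s^i=x_{s+1}^i+d_s^i>z^i_{[a_s,s]}$. Rule (1) then forces $x_s^i=y_s^i$. Backward induction gives

$$x_\tau^i=x_t^i+\sum_{s=\tau}^{t-1}d_s^i>0 .$$

Therefore $\tau>1$ and $y_{\tau-1}^i=x_t^i+\sum_{s=t-L}^{t-1}d_s^i>D$. This contradiction proves (6).

Next, suppose $a_t<\tau$. For $\tau\le s<t$, the window $[a_s,s]$ then contains $\tau$, so (6) gives $x_t\le z_\tau$. Hence $x_t\vee z_{[\tau,t]}\le z_\tau$ and $\tau$ is admissible, contradicting the maximality of $a_t$.

Thus $a_t\ge\tau$. Together with (6), this gives

$$\min_{\tau\le s\le t}z_s^i\le y_t^i\le\max_{\tau\le s\le t}z_s^i,$$

which implies the lemma. $\square$

## B Proofs of Lemma 3 and Theorem 2

### B.1 Proof of Lemma 3

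Let $\psi(\theta)$ be minus the gradient of the log-density of $\theta$, so that $\psi^i=(\pi/\kappa)\tan(\pi\theta^i/2\kappa)$. Its coordinates are independent and centered, and

$$\mathbb E(\psi^i)^2=\frac{\pi^2}{\kappa^3}\int_{-\kappa}^{\kappa}\sin^2\frac{\pi x}{2\kappa}\,dx=\frac{\pi^2}{\kappa^2}.$$

For a bounded random variable $X$, apply the Cauchy–Schwarz inequality to $\operatorname{Cov}(X,\langle\omega,\psi\rangle)$ for each unit vector $\omega$. This gives

$$\|\mathbb E[X\psi]\|\le\frac\pi\kappa\sqrt{\operatorname{Var}X}. \tag{7}$$

**Interpolation.** Fix $t$. Let $F(\sigma,\theta)$ be the minimum in (4) with $q_t$ replaced by $\sigma q_t$, so that $F(1,\cdot)=\Phi_t$. For $\|\theta\|_\infty\le\kappa$,

$$\min_{v_t\in\mathcal C}\{\kappa\|v_t-v_{t-1}\|_1+\langle\theta,v_t\rangle\}=\langle\theta,v_{t-1}\rangle .$$

Hence $F(0,\cdot)=\Phi_{t-1}$ on the cube. For $t=1$, this holds by definition.

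The function $F$ is a minimum of affine functions of $(\sigma,\theta)$ with bounded slopes. It is therefore Lipschitz and differentiable almost everywhere. At a point of differentiability, its gradient equals that of any affine function attaining the minimum. Writing $v=v(\sigma,\theta)=\nabla_\theta F$, we thus have $v\in\mathcal C$ and $\partial_\sigma F=q_t(v)$ almost everywhere. By Fubini's theorem,

$$\mathbb E\Phi_t-\mathbb E\Phi_{t-1}=\int_0^1\mathbb E\,q_t(v)\,d\sigma. \tag{8}$$

Let $\zeta(\sigma)=\mathbb E\,\nabla_\theta F(\sigma,\theta)\in\mathcal C$, so that $\zeta(0)=z_t$ and $\zeta(1)=z_{t+1}$. The density vanishes on the boundary of the cube, so integration by parts gives $\zeta(\sigma)=\mathbb E[F(\sigma,\theta)\psi]$. Consequently, $\zeta$ is Lipschitz and $\zeta'(\sigma)=\mathbb E[q_t(v)\psi]$ for almost every $\sigma$.

**Movement and curvature.** Put $\nu(\sigma)^2=\operatorname{Var}\langle g_t,v\rangle$. The value $q_t(v)$ is a 2-Lipschitz function of $\langle g_t,v\rangle$, so its variance is at most $4\nu^2$. By (7) and the quadratic form of $q_t$,

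$$\|\zeta'\|\le\frac{2\pi\nu}\kappa,\qquad q_t(\zeta)=\mathbb E\,q_t(v)-\gamma\nu^2 .$$

Since $q_t$ is $2G$-Lipschitz on $\mathcal C$, these relations and (8) give

$$\begin{aligned}
q_t(z_t)+\lambda\|\Delta z_t\|
&\le\int_0^1\Big(q_t(\zeta)+(2G+\lambda)\|\zeta'\|\Big)d\sigma\\
&\le\mathbb E\Phi_t-\mathbb E\Phi_{t-1}+\int_0^1\Big(\frac{2\pi(2G+\lambda)}\kappa\,\nu-\gamma\nu^2\Big)d\sigma\\
&\le\mathbb E\Phi_t-\mathbb E\Phi_{t-1}+\frac{\pi^2(2G+\lambda)^2}{\gamma\kappa^2}.
\end{aligned}$$

Sum over $t$. We have $\Phi_0\ge-\kappa D$ on the cube. Substituting the comparator path into (4) and using $\mathbb E\theta=0$ gives $\mathbb E\Phi_T\le\sum_tq_t(u_t)+\kappa P_T$. $\square$

### B.2 Proof of Theorem 2

Let $Q=D+P$. With $c_t=z_t$, we have $q_t(z_t)-q_t(u_t)=\phi_\gamma(\langle g_t,z_t-u_t\rangle)$. Apply (2) and Lemma 3 with

$$\lambda=2G(L-1),\qquad\kappa=2\big(\pi^2G^2L^2T/(\gamma Q)\big)^{1/3}.$$

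The result is

$$R_T^\gamma\le3\pi^{2/3}(GLQ)^{2/3}(T/\gamma)^{1/3}. \tag{9}$$

Put $\varepsilon=\sqrt{LQ/(DT)}$, so that $B(Q)=GDT\min\{\varepsilon^{4/3}(\alpha GD)^{-1/3},\varepsilon\}$. If $\varepsilon\ge1$, then $R_T\le2GDT\le2B(Q)$. Otherwise, use the better of the following two choices.

- If $\alpha>0$, the choice $\gamma=\alpha/8$ gives $R_T\le R_T^\gamma\le6\pi^{2/3}(GLQ)^{2/3}(T/\alpha)^{1/3}$.
- The choice $\gamma=\varepsilon\gamma_0$ gives $R_T\le R_T^\gamma+GDT\varepsilon\le(3\pi^{2/3}4^{1/3}+1)\,GDT\varepsilon$.

Both constants are less than 13. $\square$

## C Proofs of Lemma 4 and Theorem 3

### C.1 Proof of Lemma 4

We omit $t$ when considering one round. The parameters satisfy $\kappa_j\ge128\lambda$ and $\gamma_j\kappa_jD\ge32$. It follows that

$$\eta_j\le\frac1{128\lambda D},\qquad\eta_j\le\frac{\gamma_j}{32},\qquad|r^j|\le2\lambda D,\qquad0\le e^j\le9\lambda D .$$

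In particular, $|\xi^j|\le1/2$, so the weights remain positive. Since $\sum_jp^jr^j=0$, we have $\sum_jw^j\xi^j=0$. The weights therefore always sum to one.

**Movement.** Let $\bar\xi=\sum_jp^j\xi^j$. Then $p_{t+1}^j=p^j(1+\xi^j)/(1+\bar\xi)$, so $\|p_{t+1}-p_t\|_1\le4\sum_jp^j|\xi^j|$. Hence

$$\lambda\|\Delta z\|\le\sum_jp^j\big(\lambda\|\Delta z^j\|+4\lambda D|\xi^j|\big).$$

By the inequality of arithmetic and geometric means,

$$4\lambda D|\xi^j|\le\frac{4\lambda}{\kappa_j}(\bar e+e^j+|r^j|)\le\frac{\bar e+e^j}{32}+\frac{\gamma_j(r^j)^2}{16}+\frac{64\lambda^2}{\gamma_j\kappa_j^2}.$$

The last two terms and $\lambda\|\Delta z^j\|$ add up to $e^j/4$. Therefore

$$\lambda\|\Delta z_t\|\le\bar e_t/2. \tag{10}$$

**Comparison with one expert.** We have $w_{T'+1}^j\le1$, and $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. Thus $\sum_{t\le T'}(\xi_t^j-(\xi_t^j)^2)\le\ln J$. The parameter bounds also give

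$$\frac{(\xi^j)^2}{\eta_j}\le3\eta_j\big(\bar e^2+(e^j)^2+(r^j)^2\big)\le\frac12\big(\bar e+e^j+\gamma_j(r^j)^2\big).$$

Combining these inequalities,

$$\begin{aligned}
\frac12\sum_{t\le T'}\bar e_t&\le\kappa_jD\ln J+\sum_{t\le T'}\Big(r_t^j+\frac{\gamma_j}2(r_t^j)^2+\frac32e_t^j\Big)\\
&\le\kappa_jD\ln J+\sum_{t\le T'}\big(q_t^j(z_t^j)+6\lambda\|\Delta z_t^j\|\big)+\frac{384\lambda^2T}{\gamma_j\kappa_j^2}.
\end{aligned}$$

Apply Lemma 3 to expert $j$ with coefficient $6\lambda$, noting that $2G+6\lambda\le8\lambda$ and $64\pi^2+384\le1024$. Using (10), we obtain, for every $j=(k,l)$,

$$\sum_{t\le T'}\big(\phi_{\gamma_j}(\langle g_t,z_t-u_t\rangle)+\lambda\|\Delta z_t\|\big)\le128\lambda\tilde Q\,2^k+\tfrac14GDT\,2^{l-2k}. \tag{11}$$

**Choice of the expert.** Let $l^*=\lceil\log_2(\gamma_0/\gamma)\rceil$. Let $k^*$ be the least nonnegative integer with $\lambda\tilde Q\,8^{k^*}\ge T/\gamma$, and put $X=\lambda\tilde Q\,2^{k^*}$. Since $GD2^{l^*}\le1/\gamma$, we have $GDT2^{l^*-2k^*}\le X$.

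If $l^*\le k^*\le K$, take $j=(k^*,l^*)$. Then $\phi_\gamma\le\phi_{\gamma_j}$, and (11) bounds the required sum by $129X$.

Otherwise, take $j=(k,k)$ with $k=\min(k^*,K)$. On $[-2GD,2GD]$, we have $\phi_\gamma\le\phi_{\gamma_j}+GD2^{-k}$. The required sum is therefore at most $128X+\frac54GDT2^{-k}$. There are two cases:

- If $k=K$, then $GDT2^{-k}\le GD\le X$.
- If $k=k^*<l^*$, then $GDT2^{-k}\le GDT2^{l^*-2k^*}\le X$.

In every case, the sum is at most $130X$. Finally, $2^{k^*}\le1+2(T/(\gamma\lambda\tilde Q))^{1/3}$. $\square$

### C.2 Proof of Theorem 3

Lemma 2 holds for arbitrary targets, including those produced with restarts. Thus (5) cannot occur once $\hat L\ge L$, and $\hat L<2L$ throughout.

Consider the epoch $[t_0,t_1]$ with a given value of $\hat L$. In its first $\hat L-1$ rounds and its last round, use $\|y_t-z_t\|\le2D$. In each other round, (5) is false and its window lies inside the epoch. Hence

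$$\sum_{t=t_0}^{t_1}\|y_t-z_t\|\le2D\hat L+\hat L\sum_{t=t_0}^{t_1-1}\|\Delta z_t\| .$$

The epoch's contribution to $R_T^\gamma$ is therefore at most $4GD\hat L$ plus the bound of Lemma 4 with $\lambda=2G\hat L$. Summing the geometric series over epochs gives, for all $\gamma\in(0,\gamma_0]$ and a universal constant $C'$,

$$R_T^\gamma\le C'\Big(GL\tilde Q+(GL\tilde Q)^{2/3}(T/\gamma)^{1/3}\Big).$$

If $L\tilde Q\ge DT$, then $R_T\le2GDT\le2B(\tilde Q)$. Otherwise, the first term is at most the second. We then have (9) with $Q=\tilde Q$ and a different constant, and the two choices of $\gamma$ in Appendix B.2 finish the proof. $\square$

## D Proof of Theorem 4

Let $\gamma=\alpha/8$, and let $A_t$ be the diagonal matrix with entries $A_t^i=LG^2+\sum_{s\le t}(g_s^i)^2$. Start from $z_1=0$. Let $z_{t+1}$ be the projection of $z_t-\gamma^{-1}A_t^{-1}g_t$ onto $\mathcal C$ in the norm $\|v\|_{A_t}=\sqrt{v^\top A_tv}$.

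Put $h_t=\|g_t\|_{A_t^{-1}}$. Since $(g_t^i)^2/A_t^i\le\ln(A_t^i/A_{t-1}^i)$, we have $\sum_th_t^2\le N\ln(1+T/L)$. Nonexpansiveness of the projection gives $\|\Delta z_t\|_{A_t}\le h_t/\gamma$ and, for $u\in\mathcal C$,

$$\langle g_t,z_t-u\rangle\le\frac\gamma2\big(\|z_t-u\|_{A_t}^2-\|z_{t+1}-u\|_{A_t}^2\big)+\frac{h_t^2}{2\gamma}.$$

On summing, the changes in $A_t$ contribute $\frac\gamma2\sum_{t,i}(g_t^i)^2(z_t^i-u^i)^2$. This is absorbed by the quadratic part of $\phi_\gamma$, so

$$\sum_{t,i}\phi_\gamma\big(g_t^i(z_t^i-u^i)\big)\le\frac{\gamma LG^2D^2}2+\frac1{2\gamma}\sum_th_t^2 .$$

By Lemma 1, applied to each item, $R_T$ exceeds the left side by at most

$$2\sum_{t,i}|g_t^i|\,|y_t^i-z_t^i|\le2\sum_th_t\|y_t-z_t\|_{A_t}.$$

For $t-L<s\le t$, we have $A_t\preceq2A_s$. Lemma 2 therefore bounds the last expression by

$$\frac{2\sqrt2}\gamma\sum_t\sum_{s=\max(1,t-L+1)}^{t-1}h_th_s\le\frac{2\sqrt2(L-1)}\gamma\sum_th_t^2 .$$

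Thus $R_T\le\gamma LG^2D^2/2+(3L/\gamma)N\ln(1+T/L)$. The claim follows from $\gamma=\alpha/8\le1/(8GD)$. $\square$

## E Proofs for Section 5

### E.1 Proof of Lemma 5

Let $t>m$. Some item $i\in\{1,2\}$ has no demand in rounds $t-m,\dots,t-1$, so $y_t^i\ge y_{t-m}^i$. Since $|s_\tau-2y_\tau^i|=\delta_\tau$ in every round $\tau$,

$$(s_{t-m}-s_t)^+\le\delta_{t-m}+\delta_t .$$

For $t\le m$, the left side is zero. Now sum the identity

$$|s_t-s_{t-m}|=(s_t-s_{t-m})+2(s_{t-m}-s_t)^+ .$$

The first terms telescope to at most $mD$, and the second terms total at most $4\sum_t\delta_t$. $\square$

### E.2 Proof of Theorem 5

**Construction.** Set

$$\beta=\alpha GD\le1,\qquad M=\frac T{mS},\qquad n=\max\{1,\lceil(\beta^2M)^{1/3}\rceil\},\qquad H=\lfloor M/n\rfloor .$$

We have $M\ge1000$, $n\le M^{1/3}+1$, $n^3\ge\beta^2M$ and $n\le2\max\{1,(\beta^2M)^{1/3}\}$. These imply

$$H\ge64,\qquad\beta\sqrt H\le n,\qquad\sqrt H\ge\tfrac12\min\{\sqrt M,(M/\beta)^{1/3}\}. \tag{12}$$

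Divide the first $T'=SHnm\le T$ rounds into $S$ phases, each consisting of $H$ blocks of $nm$ rounds. Draw an independent uniform sign for each block, and let $\epsilon_t$ be the sign of the block containing $t$. For $t\le T'$, define

$$f_t(y)=\frac G8\Big(|y^1-y^2|+\frac{\epsilon_t}{8n}(y^1+y^2)\Big),\qquad\ell_t=f_t+\alpha f_t^2 .$$

Later losses are zero. All sums below run over $t\le T'$.

To check that these losses are admissible, let $\chi(f)=f+\alpha f^2$. On $\mathcal C$, we have $|f_t|\le GD/5$, and on this range $\chi'\in[3/5,7/5]$. Hence $\ell_t$ is convex and $G$-Lipschitz. For $\alpha>0$, the function $e^{-\alpha\chi}$ is decreasing, and its second derivative is $\alpha^2e^{-\alpha\chi}((\chi')^2-2)\le0$. Its composition with the convex function $f_t$ is concave, so $\ell_t$ is $\alpha$-exp-concave.

**Loss of the algorithm.** The level $s_{t-2nm}$ depends only on the algorithm's randomness and on the losses up to round $t-2nm+m\le t-nm$. Those rounds precede the block of $t$, so $\mathbb E[\epsilon_ts_{t-2nm}]=0$. By the triangle inequality and Lemma 5,

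$$\begin{aligned}
\mathbb E\sum_t\epsilon_ts_t&\ge-\mathbb E\sum_t|s_t-s_{t-2nm}|\\
&\ge-2n\,\mathbb E\sum_t|s_t-s_{t-m}|\ \ge\ -2n\Big(mD+4\,\mathbb E\sum_t\delta_t\Big).
\end{aligned}$$

After division by $8n$, the term in $\delta_t$ cancels against the mismatch term of $f_t$. Put $Z=GDmS\sqrt H/8$. Since $\ell_t\ge f_t$ and $S\sqrt H\ge8$,

$$\mathbb E\sum_t\ell_t(y_t)\ge-\frac{GDm}{32}\ge-\frac Z{32}. \tag{13}$$

**Loss of the comparator.** In each phase, take $u_t=(D/2,D/2,0,\dots,0)$ if the phase's $H$ signs have a negative sum, and take $u_t=0$ otherwise. Keep $u_t$ constant after round $T'$. Then $P_T\le(S-1)D\le P$, and the mismatch term always vanishes.

The sum of $H$ independent uniform signs has expected absolute value at least $\sqrt{H/2}$ (Szarek, 1976). Therefore

$$\mathbb E\sum_tf_t(u_t)\le-S\cdot\frac{GDm}{64}\cdot\frac12\sqrt{\frac H2}=-\frac Z{16\sqrt2}.$$

By (12), the quadratic part satisfies

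$$\alpha\sum_tf_t(u_t)^2\le\alpha SHnm\Big(\frac{GD}{64n}\Big)^2=Z\,\frac{\beta\sqrt H}{512n}\le\frac Z{512}.$$

Combining these bounds with (13) gives

$$\mathbb ER_T\ge Z\Big(\frac1{16\sqrt2}-\frac1{512}-\frac1{32}\Big)\ge\frac Z{100}.$$

The last inequality in (12) turns this into the stated bound. Some fixed choice of the signs achieves at least this average. $\square$

### E.3 Proof of Corollary 1

The upper bound is Theorem 2. For the lower bound, let $m=\lfloor L/2\rfloor$. Give item 1 demand $D$ at odd multiples of $m$, and give item 2 demand $D$ at even multiples of $m$. These two items have no other demand. Every remaining item has demand $D$ in every round.

This sequence is $m$-staggered and has sell-out period at most $2m\le L$. Moreover, $T\ge1000mS$ and $mDS\ge L(D+P)/6$. Theorem 5 gives regret at least

$$\frac{6^{-2/3}}{1600}\,B(D+P)\ge10^{-4}B(D+P).\qquad\square$$
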